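# From Short Contexts to Lifelong Agents: A Logarithmic Context Window Suffices for LLM-Driven Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for agents driven by a pretrained large language model (LLM) usually assume that the whole interaction history fits in the context window. We determine what a fixed window can support when the agent runs far longer. In the Planner-Actor-Reporter model, let the LLM be the Bayesian predictor for an unknown prior over $N$ environments, and let it accept only $W$ episodes at a time. For a fixed episode length and number of subgoals, we prove that the minimax regret over $T$ episodes is
$$\min\Big\{T,\ \sqrt{T\,N^{1/\lfloor W/2\rfloor}}\Big\}$$
up to logarithmic factors. A window of $O(\log N)$ episodes therefore gives near-optimal regret at every horizon, although identifying the prior can require a window of $2N-1$. The guarantee needs no given exploration policy, no separation between environments, and no coverage of online prompts. It extends to imperfect LLMs and to continuous families of environments, where $N$ becomes a covering number. Finally, we show that the gain has a price. With at most $N^{1/4}$ sampled tokens, or with pretraining error $N^{-1/3}$, no Planner improves on the rate obtained by restarting whenever the window is full.

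## 1 Introduction

An LLM agent has three parts. A Planner prompts an LLM to obtain subgoals, an Actor carries them out, and a Reporter describes the result in words. He et al. (2024) formalize this as the Planner-Actor-Reporter (PAR) system. They show that a pretrained LLM performs Bayesian inference over a latent environment $z$. Given an exploration policy that distinguishes the $N$ candidate environments, their Planner has regret $\tilde O(\sqrt{T\log N})$. The bound does not depend on the number of observations, because the LLM supplies the knowledge of which environments are possible.

Their regret theorems require that $T$ be at most the number of episodes in a pretraining document. For a fixed LLM, the guarantee ends when the context window is full. Restarting every $W$ episodes then gives regret of order $T\sqrt{\log N/W}$, which is linear in $T$.

External memory does not obviously help. The Planner can store its history, but it does not know the candidate environments. The LLM knows them, but it reads only $W$ episodes at once, and this may be far too few to tell two of them apart. Nor can the Planner recover the candidates from the LLM, since different priors can produce identical answers on all short prompts.

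We address four questions. **(a)** Can a window of fixed length support $\sqrt T$ regret for all $T$? **(b)** How does the best regret depend on the window? **(c)** Does the answer survive pretraining error and continuous families of environments? **(d)** What does it cost to use a short window well?

For Question (a), we prove a length extension property (Proposition 4.1). From the answers of a perfect LLM on $2d$ episodes, one can construct a predictor for $T$ episodes with the following guarantee. On every sequence, its log-loss exceeds that of the true environment by at most $dN^{1/d}\log(T+1)$. The proof applies Macaulay's theorem on Hilbert functions to the polynomial identities that the LLM reveals. Taking $d=\lceil\log N\rceil$ gives regret $O(\sqrt{T\log N\log T})$ (Theorem 4.2).

For Question (b), we show that the factor $N^{1/d}$ is necessary for every $d$ (Theorem 4.3). This determines the minimax regret for every window, up to logarithmic factors (Corollary 4.4).

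For Question (c), we prove that approximate moments of low order determine a small cover of any distribution with small metric entropy (Theorem 5.3). This gives a regret bound for imperfect LLMs and infinite families (Theorem 5.4). For a Lipschitz family with $p$ parameters, a window of $O(p\log T)$ episodes suffices.

For Question (d), we show that sublinear regret with a short window needs polynomially many sampled tokens in $N$, and pretraining error polynomially small in $N$ (Theorem 5.6). Conversely, polynomial resources give regret $T^{1/2+\delta}$ for any fixed $\delta>0$ (Corollary 5.7).

## 2 Preliminaries and Related Works

**Notation.** Logarithms are natural. We write $D_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$ and $D_{\rm H}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Thus $D_{\rm TV}^2\le D_{\rm H}^2\le D_{\rm KL}$. Tensors carry the Euclidean norm, and $\mathrm{Sym}$ denotes symmetrization.

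**LLM Agents and In-Context Learning.** The Bayesian account of in-context learning (Xie et al., 2021) underlies the analyses of Lee et al. (2023), Lin et al. (2023) and He et al. (2024). These works put the entire history in the prompt. The last two handle pretraining error through a likelihood ratio between online prompts and pretraining prompts. Such a ratio can be exponential in $T$ (Wang et al., 2024). Our bounds use only the error on the pretraining distribution.

**Bounded Context.** Sharan et al. (2018) and Mohri et al. (2026) study predictors that see only the most recent tokens. Their guarantees give an error per step that depends on the window and does not vanish with time. Our Planner remembers its history. The window limits its access to prior knowledge.

**Learning Priors from Short Tasks.** For noiseless binary labels, a number of examples per task equal to the VC dimension identifies the prior (Yang et al., 2013). With noise, identifying a mixture of $N$ distributions can require $2N-1$ samples per task (Rabani et al., 2014; Vandermeulen and Scott, 2019). We show that near-optimal planning needs exponentially fewer.

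**Covers from Moments.** The closest technical work is by Diakonikolas and Kane (2020). They use moments of order $2d$ to find polynomials that nearly vanish on $N$ hidden points. They then cover the near-zero set in the unit ball by $(2dN/\Delta)^{O(d^2N^{1/d})}$ balls of radius $\Delta$. The route from moments to vanishing polynomials to a cover is theirs, as is the observation that $dN^{1/d}$ bounds the dimension of the zero set.

Theorem 5.3 goes further in two ways. Its cover has size $(2/\Delta)^{O(dN^{1/d})}$, which matches the lower bound they note for near-zero sets. It also applies when the hidden distribution is only *close* to $N$ points, at a scale that does not shrink exponentially with $d$. For this we use high-order vanishing, as in the method of multiplicities (Dvir et al., 2013).

## 3 Theoretical Framework for Agents with a Bounded Window

### 3.1 Planner-Actor-Reporter System

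Let $\mathcal O$ and $\mathcal G$ be finite sets of observations and subgoals. An episode produces a trajectory $\tau=(o_1,g_1,\dots,g_{H-1},o_H)\in\mathcal T$.

For the Planner, the physical dynamics, the Actor and the Reporter together determine kernels $P_z(o_h\mid o_1,g_1,\dots,g_{h-1})$. We call any such collection an *environment*. This includes every high-level POMDP of He et al. (2024).

Let $P_z(\tau)$ be the product of these kernels along $\tau$. For a policy $\pi$, let $\pi(\tau)$ be the product of its subgoal probabilities. The trajectory has law $P_z^\pi(\tau)=\pi(\tau)P_z(\tau)$. Put
$$K=|\mathcal G|^{H-1},\qquad p_z=P_z/K .$$
Then $p_z$ is the law of a trajectory under uniformly random subgoals. We identify $z$ with $p_z$, so the set $\mathfrak M$ of all environments is compact.

### 3.2 Performance Metric and Pretraining

**Performance Metric.** A task $\omega$ specifies known rewards $r_h(o_h,\omega)\in[0,1]$. Let $J_z(\pi,\omega)$ be the expected total reward, and let $J_z^*(\omega)=\max_\pi J_z(\pi,\omega)$. For an arbitrary sequence of tasks,
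$$\mathrm{Reg}_z(T)=\sum_{t=1}^T\mathbb E\big[J_z^*(\omega^t)-J_z(\pi^t,\omega^t)\big].$$

**Pretraining.** Let $\mu$ be a prior with support $\mathcal Z\subseteq\mathfrak M$. A document draws $z\sim\mu$ and records $W$ episodes, with uniform subgoals and with tasks independent of $z$. The LLM learns to predict each next token. At a subgoal position, the target is the optimal subgoal for $z$. The first $j$ trajectories have law
$$L_\mu(\tau^1,\dots,\tau^j)=\int\prod_{i\le j}p_z(\tau^i)\,d\mu(z).$$

**Definition 3.1 (Perfect Setting).** The LLM accepts prompts with at most $W$ episodes, counting the current one. It is *perfect* if, on each prompt of positive probability, it returns the posterior average over $z$ of the law of the target token. On other prompts it returns the uniform distribution.

By the chain rule, $jH$ calls to a perfect LLM evaluate $L_\mu$ on any $j\le W$ trajectories.

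**Planner.** The Planner knows $\mathcal O,\mathcal G,H,T$, the rewards, and the numerical parameters in each theorem. It may store its history and submit any prompts. It does not know $\mu$ or $\mathcal Z$. We count its LLM calls but do not restrict its other computation.

## 4 LLM Planning via Length Extension

### 4.1 Length Extension

Suppose that $|\mathcal Z|\le N$ and $W\ge2d$. For a list of trajectories $b=(\tau^1,\dots,\tau^j)$, define the monomial $\varphi_b(z)=\prod_i p_z(\tau^i)$. Concatenating two lists gives
$$\langle\varphi_b,\varphi_{b'}\rangle_{L^2(\mu)}=L_\mu(b,b').$$
The LLM therefore reveals every linear relation on $\mathcal Z$ among monomials of degree at most $d$.

We collect these relations one degree at a time, as in the learning of multiplicity automata (Beimel et al., 2000). Let $\mathcal B_0$ contain only the empty list. For $j=1,\dots,d$, compute the Gram matrix of $\{\varphi_{(b,\tau)}:b\in\mathcal B_{j-1},\tau\in\mathcal T\}$. Choose a basis of their span in $L^2(\mu)$ from among them, and let $\mathcal B_j$ index it. Record the identities
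$$\varphi_{(b,\tau)}(z)=\sum_{b'\in\mathcal B_j}c_{b,\tau,b'}\,\varphi_{b'}(z),\qquad b\in\mathcal B_{j-1},\ \tau\in\mathcal T. \tag{1}$$

Let $\mathcal C$ be the set of environments that satisfy all these identities. It contains $\mathcal Z$ and may be infinite. Nevertheless, a short list from $\mathcal C$ dominates all of it, at any length.

**Proposition 4.1 (Length Extension).** Suppose that the LLM is perfect, $|\mathcal Z|\le N$ and $W\ge2d$. After at most $2Hd^2N^2|\mathcal T|^2$ calls, the Planner can determine, for every $T\ge1$, a list $\Lambda$ of at most $(T+1)^{dN^{1/d}}$ environments such that
$$\prod_{t=1}^Tp_z(\tau^t)\le\sum_{z'\in\Lambda}\prod_{t=1}^Tp_{z'}(\tau^t) \tag{2}$$
for all $z\in\mathcal Z$ and all $\tau^1,\dots,\tau^T$.

*Proof.* See §A.1.

The uniform mixture over $\Lambda$ can thus replace an LLM with window $T$. Its members need not belong to $\mathcal Z$.

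### 4.2 LLM-Empowered Planning Algorithm

We turn predictions into subgoals with the Estimation-to-Decisions rule of Foster et al. (2021).

> **Algorithm 1 (Planner).**
>
> **Input:** a finite list $\Lambda$ of environments and $\beta>0$ with $\beta\ge\log|\Lambda|$. Set $\gamma=\frac32\sqrt{KT/\beta}$.
>
> For episode $t=1,\dots,T$:
>
> 1. Receive $\omega^t$. Let $\hat P_t$ be the average of $P_{z'}$ over $z'\in\Lambda$, with weights proportional to $\prod_{i<t}P_{z'}(\tau^i)$. Use equal weights if all these products vanish.
> 2. Choose a distribution $q_t$ over deterministic policies that minimizes
> $$\sup_{z\in\mathfrak M}\ \mathbb E_{\pi\sim q_t}\Big[\frac{J_z^*(\omega^t)-J_z(\pi,\omega^t)}{H}-\gamma D_{\rm H}^2\big(P_z^\pi,\hat P_t^\pi\big)\Big]. \tag{3}$$
> 3. Draw $\pi^t\sim q_t$, send its subgoals to the Actor, and store the reported trajectory $\tau^t$.

**Theorem 4.2 (Regret under Perfect Setting).** Suppose that the LLM is perfect, $|\mathcal Z|\le N$ and $W\ge2d$. Algorithm 1, run on the list from Proposition 4.1, satisfies
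$$\mathrm{Reg}_z(T)\le3H\sqrt{K\,T\,d\,N^{1/d}\log(T+1)}$$
for every $T$, every $z\in\mathcal Z$ and every sequence of tasks. In particular, for $N\ge2$, a window of $2\lceil\log N\rceil$ episodes gives regret $O\big(H\sqrt{KT\log N\log(T+1)}\big)$.

*Proof.* See §A.2.

Neither the window nor the number of calls depends on $T$. The regret does not depend on $|\mathcal O|$ or on the prior mass of $z$. The factor $K$ takes the place of the inverse distinguishability parameter of He et al. (2024), since we are given no exploration policy. Some such factor is needed, because the model contains $K$-armed bandits.

We next show that shorter windows must lose.

**Theorem 4.3 (Indistinguishable Priors).** Let $N,W\ge2$ and $d=\lfloor W/2\rfloor$. There is a family of priors, each uniform on at most $N$ environments with $H=|\mathcal G|=2$, that all have the same perfect LLM. For every Planner, some environment in the support of one of these priors has
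$$\mathrm{Reg}_z(T)\ge\tfrac1{16}\min\{T,\sqrt{nT}\},\qquad n=\max\{N^{1/d}/8,\ \lfloor\log_2N\rfloor\}.$$

*Proof.* See §A.3.

For the matching upper bound, apply Theorem 4.2 with $d=\min\{\lfloor W/2\rfloor,\lceil\log N\rceil\}$. The lower bound extends to larger $H$ and $|\mathcal G|$ by adding idle steps and duplicate subgoals. This gives the following law.

**Corollary 4.4 (Window-Regret Law).** Fix $H,|\mathcal G|\ge2$. For $N,W\ge2$, the minimax regret over all finite observation spaces and all priors on at most $N$ environments equals
$$\min\Big\{T,\sqrt{T\,N^{1/\lfloor W/2\rfloor}}\Big\}$$
up to a factor $O(\sqrt{\log N\log(T+1)})$.

## 5 Performance under Practical Setting

### 5.1 Pretraining Error and Continuous Families

Let $\hat L$ be the law of $W$ trajectories when the subgoals are uniform and the pretrained LLM generates the other tokens. We say that the LLM has *error* $\varepsilon$ if $D_{\rm TV}(\hat L,L_\mu)\le\varepsilon$. By the chain rule, this distance is at most the document length times the average next-token total variation error on the pretraining distribution. The Reporter is part of $z$, so it is the same in pretraining and deployment.

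**Assumption 5.1 (Bounded Density).** The Planner knows a distribution $\bar p$ on $\mathcal T$ and a number $B\ge1$ with $p_z\le B\bar p$ for all $z\in\mathcal Z$.

This always holds with $B=|\mathcal T|$. For one-step tasks with a known context distribution and binary outcomes, it holds with $B=2$.

**Assumption 5.2 (Metric Entropy).** The set $\mathcal Z$ is covered by $N$ closed $\ell_1$-balls of radius $\rho$ with centers in $\mathcal Z$.

The usual reduction from a continuous family to a finite one fails here. A polynomial of degree $d$ may register a displacement of size $\Delta$ only at order $\Delta^d$. A direct discretization must therefore have radius about $\Delta^d$. With $p$ parameters, this gives $N^{1/d}\approx\Delta^{-p}$, however large $d$ is. The next theorem, with $j=d$, needs only radius about $\Delta^2$.

**Theorem 5.3 (Moments Determine a Small Cover).** There are absolute constants $c,C>0$ with the following property. Let $d\ge1$, $0\le j\le d$, $D=d+j$, and $\alpha,\Delta\in(0,1]$. Let $\mu$ be a distribution on the unit ball of a Euclidean space. Suppose that its support lies within distance $\varrho$ of a set of $N$ points of that ball.

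Let $S$ be a subset of the unit ball. Suppose that for each $u\in S$ there is a distribution $\nu$ on the unit ball with
$$\nu\{v:\|v-u\|\le\varrho\}\ge\alpha,\qquad\big\|\mathbb E_\nu v^{\otimes i}-\mathbb E_\mu v^{\otimes i}\big\|\le\xi\quad(i\le2D).$$
If
$$\xi+\varrho^{2j+2}\le\alpha(c\Delta)^{2D}\qquad\text{and}\qquad\varrho\le c\Delta/D, \tag{4}$$
then $S$ contains a $\Delta$-net of itself with at most $(2/\Delta)^{CdN^{1/d}}$ points.

*Proof.* See §B.1.

### 5.2 Performance with a Pretrained LLM

Let $\mathfrak M_B$ be the set of environments with $p_z\le B\bar p$. Call $z\in\mathfrak M_B$ *plausible* if some prior $\nu$ on $\mathfrak M_B$ has both of these properties:

- $D_{\rm TV}(L_\nu,\hat L)\le\varepsilon$;
- $\nu$ gives mass at least $\alpha$ to the $\ell_1$-ball of radius $\rho$ around $z$.

The plausible set depends only on the LLM and known parameters. The Planner takes a smallest subset $\Lambda$ that is a $1/(KT^2)$-net of it in $\ell_1$, and runs Algorithm 1 with $\beta=1+\log|\Lambda|$.

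**Theorem 5.4 (Regret under Practical Setting).** There is an absolute constant $C$ with the following property. Suppose that Assumptions 5.1 and 5.2 hold and that the LLM has error $\varepsilon\le\alpha^2(2BKT)^{-Cd}$. Suppose also that either

1. $\rho=0$ and $W\ge2d$, or
2. $\rho\le\alpha^{1/d}(2BKT)^{-C}$ and $W\ge4d$.

Then, for every $z\in\mathcal Z$ whose $\rho$-ball has prior mass at least $\alpha$, and for every sequence of tasks,
$$\mathrm{Reg}_z(T)\le CH\sqrt{K\,T\,d\,N^{1/d}\log(2BKT)} .$$

*Proof.* See §B.2.

**Corollary 5.5 (Parametric Families).** Suppose that Assumption 5.1 holds. Suppose also that, for some $A,p\ge1$ and every $\rho\in(0,1]$, Assumption 5.2 holds with $N\le(A/\rho)^p$. Put $\iota=\log(2ABKT)$. For an absolute constant $C'$, a window of $C'p\iota$ episodes and error $e^{-C'p\iota^2}$ suffice for
$$\mathrm{Reg}_z(T)=O\big(H\iota\sqrt{KTp}\big)$$
for all $z$ outside a set of prior mass $1/T$.

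*Proof.* See §B.3.

The family need not be algebraic, and the Planner need not know its parametrization. The required window is of the order of the description length of one environment.

### 5.3 The Price of a Short Window

Our Planners use many calls and an accurate LLM. Both requirements are needed.

**Theorem 5.6 (Resource Barrier).** Let $N$ exceed an absolute constant, and let $\log N\le W\le T\le N^{1/4}$. Consider instances with $H=|\mathcal G|=B=2$ and $|\mathcal O|=O(T^2)$, where each environment has prior mass at least $1/N$. In each case below, every Planner has worst-case regret at least
$$\frac T{16}\sqrt{\frac{\log N}{W}} .$$

1. The LLM is perfect, each call returns one sampled token, and the Planner makes at most $N^{1/4}$ calls.
2. Calls are unlimited and return exact probabilities, but the LLM may have error $N^{-1/3}$.

*Proof.* See §B.4.

The prompts in Theorem 5.6 may be chosen adaptively and may contain retrieved, repeated or fabricated episodes. The bound is the rate of restarting every $W$ episodes. A larger polynomial budget changes the answer.

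**Corollary 5.7 (Polynomial Resources Suffice).** Fix $\delta\in(0,1)$. Suppose that each environment has prior mass at least $1/N$, that $2\le T\le N$, and that $|\mathcal T|\le T^{O(1)}$. If $W\ge2\lceil\log N/(\delta\log T)\rceil$, then regret $\tilde O(H\sqrt K\,T^{(1+\delta)/2})$ is attainable with $N^{O(1/\delta)}$ sampled tokens and error $N^{-O(1/\delta)}$.

*Proof.* See §B.3.

## 6 Conclusion

A Bayesian LLM whose window is about the description length of an environment contains enough information for near-optimal planning far beyond that window. For $N$ environments and a shorter window $W$, the effective complexity is $N^{1/\lfloor W/2\rfloor}$ up to logarithms. Using this information requires sampling effort and pretraining accuracy at least polynomial in $N$.

Our Planners are not computationally efficient. We also leave open the optimal joint dependence on $K$ and $W$, and whether error $N^{-O(1)}$ suffices for $\tilde O(\sqrt T)$ regret with a logarithmic window.

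# Appendix

## A Proof for Section 4: Perfect Setting

### A.1 Proof of Proposition 4.1

The space $L^2(\mu)$ has dimension at most $N$, so $|\mathcal B_j|\le N$. There are $d$ Gram matrices. Each has at most $N^2|\mathcal T|^2$ entries, and each entry costs at most $2dH$ calls. An identity in $L^2(\mu)$ holds at every atom of $\mu$, so $\mathcal Z\subseteq\mathcal C$. The set $\mathcal C$ is closed in $\mathfrak M$, hence compact.

**Step 1. Bound the dimension at length $T$.** Let $h(j)$ be the dimension of the span of all degree-$j$ monomials $\varphi_b$, viewed as functions on $\mathcal C$. By (1) and induction, the monomials indexed by $\mathcal B_j$ span this space for $j\le d$. Hence $h(j)\le N$ for $j\le d$.

The function $h$ is the Hilbert function of $\mathbb R[x_\tau:\tau\in\mathcal T]$ modulo the ideal generated by the homogeneous polynomials vanishing on $\mathcal C$. Put $k=\lfloor dN^{1/d}\rfloor$. Then
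$$\binom{k+d}{d}\ge\Big(\frac{k+d}{d}\Big)^d\ge N\ge h(d).$$
For $T\ge d$, Lemma C.1 gives $h(T)\le\binom{k+T}{k}\le(T+1)^k$. For $T<d$, we have $h(T)\le N\le2^{dN^{1/d}}$.

**Step 2. Choose a dominating list.** Row rank equals column rank, so the tensors $\{p_z^{\otimes T}:z\in\mathcal C\}$ span a space of dimension $h(T)$. Fix coordinates on this space. By compactness, we can choose $h(T)$ of these tensors whose determinant has the largest absolute value. They form a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $\Lambda$ be the corresponding environments.

By Cramer's rule, every $z\in\mathcal C$ satisfies
$$p_z^{\otimes T}=\sum_{z'\in\Lambda}a_{z'}\,p_{z'}^{\otimes T}\qquad\text{with }|a_{z'}|\le1 .$$
All entries of these tensors are nonnegative, so (2) follows. ∎

### A.2 Proof of Theorem 4.2

The theorem follows from Proposition 4.1 and the next lemma, with $\beta=dN^{1/d}\log(T+1)$.

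**Lemma A.1.** If an environment $z$ satisfies (2) on all sequences, then Algorithm 1 has $\mathrm{Reg}_z(T)\le3H\sqrt{KT\beta}$.

*Proof.* We first show that the minimum of (3) is at most $9K/(4\gamma)$. The argument is a decoupling in the style of Russo and Van Roy (2016). Divide the rewards by $H$ and suppress $t$ and $\omega^t$.

There are finitely many deterministic policies. By the minimax theorem, it suffices to bound the objective on average over any given finitely supported distribution of $z$, with $q$ allowed to depend on that distribution.

Let $\pi_z$ be a deterministic optimal policy for $z$. Let $z'$ be an independent copy of $z$, and let $q$ be the law of $\pi_{z'}$. Put $\bar\pi(\tau)=\mathbb E\,\pi_{z'}(\tau)$ and
$$I=\mathbb E\,D_{\rm H}^2\big(P_z^{\pi_{z'}},\hat P^{\pi_{z'}}\big)=\mathbb E\sum_\tau\bar\pi(\tau)\Big(\sqrt{P_z(\tau)}-\sqrt{\hat P(\tau)}\Big)^2.$$
Writing $\hat J$ for the value under $\hat P$, we have
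$$\mathbb E[J_z(\pi_z)-J_z(\pi_{z'})]=\mathbb E[J_z(\pi_z)-\hat J(\pi_z)]+\mathbb E[\hat J(\pi_{z'})-J_z(\pi_{z'})].$$

Each term is at most the corresponding expected total variation distance. The second is therefore at most $\sqrt I$. The first is at most
$$\mathbb E\sum_\tau\pi_z(\hat P-P_z)_+\le2\,\mathbb E\sum_\tau\pi_z\sqrt{\hat P}\,\Big|\sqrt{\hat P}-\sqrt{P_z}\Big|\le2\Big(\mathbb E\sum_{\tau:\bar\pi(\tau)>0}\frac{\pi_z^2\hat P}{\bar\pi}\Big)^{1/2}\sqrt I\le2\sqrt{KI}.$$
The last step uses $\pi_z(\tau)\in\{0,1\}$ and $\sum_\tau\hat P(\tau)=K$. Since $3\sqrt{KI}-\gamma I\le9K/(4\gamma)$, the claim follows.

We now bound the prediction error. The predictions telescope:
$$\prod_t\hat P_t(\tau^t)=\frac1{|\Lambda|}\sum_{z'\in\Lambda}\prod_tP_{z'}(\tau^t).$$
By (2), the right side is almost surely positive, so the weights never all vanish. The policy factors cancel in each likelihood ratio. Hence
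$$\sum_t\mathbb E\,D_{\rm H}^2\big(P_z^{\pi^t},\hat P_t^{\pi^t}\big)\le\mathbb E\log\prod_t\frac{P_z(\tau^t)}{\hat P_t(\tau^t)}\le\log|\Lambda|\le\beta .$$
Therefore $\mathrm{Reg}_z(T)\le H\big(9KT/(4\gamma)+\gamma\beta\big)=3H\sqrt{KT\beta}$. ∎

### A.3 Proof of Theorem 4.3

**The environments.** Fix an integer $n\ge1$ and $\lambda\in(0,1/8]$. Each $\sigma\in\{0,1\}^n$ defines an environment with a single task, as follows.

- The first observation is a uniform context $x\in[n]$.
- A hidden bit $y$ equals $\sigma(x)$ with probability $\frac12+\lambda$.
- After subgoal $g\in\{0,1\}$, the second observation and the reward both equal $\mathbf 1\{g=y\}$.

The optimal subgoal is $\sigma(x)$, and the other subgoal loses $2\lambda$. Each episode reveals exactly $(x,y)$, whichever subgoal is chosen.

**The priors.** Suppose that $\mathcal L\subseteq\mathbb F_2^n$ is a subspace of size at most $N$ whose uniform distribution is $(2d+1)$-wise independent. Take as priors the uniform distributions on its cosets.

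A prompt mentions at most $W\le2d+1$ contexts. The answer of the LLM, for an observation or for an expert subgoal, is a ratio of prior expectations of functions of $\sigma$ on those contexts. It is therefore the same for every coset. Consequently, the Planner's subgoal in episode $t$ is a function of $x_t$, the pairs $(x_i,y_i)_{i<t}$, and independent randomness. This function is the same for all $\sigma$.

One valid choice is $\mathcal L=\mathbb F_2^n$ with $n=\lfloor\log_2N\rfloor$. For another, let $r\ge0$ be the largest integer with $2\cdot2^{rd}\le N$. If $r\ge1$, Lemma C.2 allows $n=2^r-1\ge N^{1/d}/8$. If $r=0$, then $N^{1/d}<4$, and the first choice already has $n\ge N^{1/d}/8$. We use the larger available $n$, which is at least the value in the theorem.

**The regret.** Set $\lambda=\frac18\min\{1,\sqrt{n/T}\}$. Let $\sigma$ and $\sigma'$ differ only at $x$. The KL divergence between their laws of $(x_i,y_i)_{i<t}$ is at most
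$$\frac Tn\cdot2\lambda\log\frac{1+2\lambda}{1-2\lambda}\le\frac{16\lambda^2T}{n}\le\frac14 .$$
By Pinsker's inequality, their two probabilities of a wrong subgoal at $x$ sum to at least $\frac12$. Averaged over a uniform $\sigma$, each episode thus has error probability at least $\frac14$. Some $\sigma$ has regret at least $\lambda T/2$, and it lies in one of the cosets. ∎

## B Proof for Section 5: Practical Setting

### B.1 Proof of Theorem 5.3

Take $\kappa$ and $m_0$ from Lemma C.3. Set
$$c=\min\{\kappa/300,\ 1/m_0\},\qquad m=\lceil2c^{-4}dN^{1/d}\rceil,\qquad M=2^m .$$
Note that $m\ge\max\{D,m_0,4\}$.

**Step 1. Reduce to one scale.** We will show that, for $u_0\in S$ and $r\in[\Delta,2]$, the ball of radius $r$ around $u_0$ does not contain $M$ points of $S$ at pairwise distance at least $r/2$.

Given this, the part of $S$ in such a ball is covered by fewer than $M$ balls of radius $r/2$ centered in $S$. Start from one ball of radius $2$ and repeat $\lceil\log_2(2/\Delta)\rceil$ times. This proves the theorem.

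Suppose instead that such points $u_1,\dots,u_M$ exist. Write $x=x(v)=(v-u_0)/r$ and $x_i=x(u_i)$. The points $x_i$ lie in the unit ball and are $\frac12$-separated. Let $\nu_i$ be the distribution associated with $u_i$. Let $\mathbb E_i$ denote expectation under $\nu_i$ conditioned on $\|v-u_i\|\le\varrho$. Define
$$\Psi_i=\mathbb E_i\,x^{\otimes D}.$$

**Step 2. Each $\Psi_i$ is close to a structured subspace.** Let $w_1,\dots,w_N$ be the points that approximate the support of $\mu$. Define
$$V=\mathrm{span}\big\{\mathrm{Sym}\big(x(w_a)^{\otimes d}\otimes A\big):a\in[N],\ A\text{ a tensor of order }j\big\}.$$

For $\|v-w_a\|\le\varrho$, expand $x(v)^{\otimes D}=\big(x(w_a)+(v-w_a)/r\big)^{\otimes D}$ by the binomial theorem. The terms with at most $j$ factors $(v-w_a)/r$ lie in $V$. The other terms have total norm at most
$$\sum_{l>j}\binom Dl(2/r)^{D-l}(\varrho/r)^l\le\varrho^{j+1}(3/r)^D .$$

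Let $q$ be a unit tensor orthogonal to $V$, and put $f(v)=\langle q,x(v)^{\otimes D}\rangle$. The bound above gives $\mathbb E_\mu f^2\le(3/r)^{2D}\varrho^{2j+2}$.

We also have $f^2=r^{-2D}\langle q\otimes q,(v-u_0)^{\otimes2D}\rangle$. Expanding into $2^{2D}$ terms and using the moment condition gives $|\mathbb E_{\nu_i}f^2-\mathbb E_\mu f^2|\le(2/r)^{2D}\xi$. By (4),
$$\langle q,\Psi_i\rangle^2\le\mathbb E_if^2\le\alpha^{-1}(3/r)^{2D}\big(\varrho^{2j+2}+\xi\big)\le(3c)^{2D}.$$
Orthogonal projection onto $V$ therefore gives
$$\Psi_i=A_i+e_i,\qquad A_i\in V,\qquad\|e_i\|\le(3c)^D,\qquad\|A_i\|\le(1+\varrho/r)^D\le2 .$$

**Step 3. A random sketch makes the subspace small.** Let $\Gamma$ and $y$ be as in Lemma C.3, and put $\ell(x)=y^*\Gamma x$. Let $s=\lceil m/D\rceil$, so that $m\le Ds\le2m$.

For a tensor $A$ of order $D$, apply Lemma C.3(i) to $A^{\otimes s}$. This gives $\mathbb E\|\Gamma^{\otimes D}A\|^{2s}\le3^{Ds}\|A\|^{2s}$. By Markov's inequality,
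$$\Pr\big(\|\Gamma^{\otimes D}A\|>4^D\|A\|\big)\le(3/16)^m .$$

Put $b_i=(\mathbb E_i\|\Gamma(x-x_i)\|^D)^{1/D}$. Jensen's inequality and the same lemma give $\mathbb E\,b_i^{2Ds}\le3^{Ds}(\varrho/r)^{2Ds}$. Hence $\Pr(b_i>4c/D)\le(3/16)^m$.

By a union bound, except with probability $3M(3/16)^m<0.1$, every $i$ satisfies
$$\|\Gamma^{\otimes D}A_i\|\le2\cdot4^D,\qquad\|\Gamma^{\otimes D}e_i\|\le(12c)^D,\qquad b_i\le4c/D. \tag{5}$$

The image $\Gamma^{\otimes D}V$ lies in the complex span $V'$ of the tensors $\mathrm{Sym}\big((\Gamma x(w_a))^{\otimes d}\otimes A'\big)$ with $A'\in\mathrm{Sym}^j(\mathbb C^m)$. Thus $\dim V'\le N\binom{m+j-1}{j}$. Let $\Pi$ be the projection onto $V'$. Since $y$ is independent of $\Gamma$, Lemma C.3(ii) gives
$$\mathbb E\|\Pi y^{\otimes D}\|^2\le N\prod_{l=j+1}^D\frac l{m+l-1}\le N\Big(\frac{2d}m\Big)^d\le c^{4d}\le c^{2D}.$$
So $\|\Pi y^{\otimes D}\|\le4c^D$ except with probability $1/16$. On this event and (5), every $i$ satisfies
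$$\big|\mathbb E_i\,\ell(x)^D\big|=\big|\langle y^{\otimes D},\Gamma^{\otimes D}\Psi_i\rangle\big|\le8(4c)^D+(12c)^D\le9(\kappa/25)^D<\kappa^D/2. \tag{6}$$

**Step 4. Derive a contradiction.** By Lemma C.3(iii), except with probability $0.1$, some $i$ has $a:=|\ell(x_i)|\ge\kappa$. The three failure probabilities sum to less than one. Fix an outcome in which none of the failures occurs.

For $l\le D$, Jensen's inequality gives $\mathbb E_i|\ell(x-x_i)|^l\le b_i^l$. Expanding $(\ell(x_i)+\ell(x-x_i))^D$, we obtain
$$\big|\mathbb E_i\,\ell(x)^D\big|\ge2a^D-(a+b_i)^D\ge a^D\big(2-e^{4c/\kappa}\big)\ge\kappa^D/2 .$$
This contradicts (6). ∎

### B.2 Proof of Theorem 5.4

If $T<d$, the claimed bound exceeds $HT$. We therefore assume $T\ge d$.

**Step 1. Bound the size of the net.** Map $z\in\mathfrak M_B$ to $u_z=p_z/(B\bar p)\in L^2(\bar p)$. This function takes values in $[0,1]$. Hence $\|u_z\|\le1$ and
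$$\|u_z-u_{z'}\|^2\le\|p_z-p_{z'}\|_1\le B\|u_z-u_{z'}\| .$$

Let $\nu$ witness that some environment is plausible. Then $\|L_\nu-L_\mu\|_1\le4\varepsilon$, and the same holds for all marginals. For $i\le W$, the tensor $\mathbb E_\nu u^{\otimes i}-\mathbb E_\mu u^{\otimes i}$ is the function $(L_\nu-L_\mu)/(B^i\bar p^{\otimes i})$ on $\mathcal T^i$. Its absolute value is at most $1$, and its $L^1(\bar p^{\otimes i})$ norm is at most $4\varepsilon$. So its $L^2$ norm is at most $2\sqrt\varepsilon$.

Apply Theorem 5.3 to the image of the plausible set with
$$\xi=2\sqrt\varepsilon,\qquad\varrho=\sqrt\rho,\qquad\Delta=1/(BKT^2).$$
Take $j=0$ in case 1 and $j=d$ in case 2, so that $2D\le W$. The hypotheses give
$$\xi\le2\alpha(2BKT)^{-Cd/2},\qquad\varrho^{2j+2}\le\alpha(2BKT)^{-Cd},\qquad\varrho\le(2BKT)^{-C/2}.$$
Since $D\le2d\le2T$, condition (4) holds when $C$ is large enough. A $\Delta$-net in $L^2(\bar p)$ is a $1/(KT^2)$-net in $\ell_1$. Therefore $\beta=O(dN^{1/d}\log(2BKT))$.

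**Step 2. Transfer the regret bound.** The true environment $z$ is plausible, with witness $\mu$. Choose $z'\in\Lambda$ with $\|p_z-p_{z'}\|_1\le1/(KT^2)$. Since $z'\in\Lambda$, it satisfies (2). Lemma A.1 gives $\mathrm{Reg}_{z'}(T)\le3H\sqrt{KT\beta}$.

Every policy satisfies $D_{\rm TV}(P_z^\pi,P_{z'}^\pi)\le1/(2T^2)$. The laws of the entire interaction under $z$ and $z'$ thus differ by at most $1/(2T)$. The expected total rewards differ by at most $H/2$, and so do the sums of optimal values. Hence $\mathrm{Reg}_z(T)\le\mathrm{Reg}_{z'}(T)+H$. ∎

### B.3 Proofs of Corollaries 5.5 and 5.7

For Corollary 5.5, take
$$\rho=e^{-1}(2BKT)^{-C},\qquad N=\lceil(2A/\rho)^p\rceil,\qquad\alpha=1/(NT),\qquad d=\lceil\log(NT)\rceil .$$
Then $d=O(p\iota)$, $N^{1/d}\le e$ and $\alpha^{1/d}\ge1/e$. Case 2 of Theorem 5.4 applies.

Cover $\mathcal Z$ by $N$ balls of radius $\rho/2$. The balls of mass below $\alpha$ have total mass at most $1/T$. Every $z$ in one of the other balls has a $\rho$-ball of mass at least $\alpha$. ∎

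For Corollary 5.7, take $d=\lceil\log N/(\delta\log T)\rceil$, $\alpha=1/N$ and $B=|\mathcal T|$. Then $N^{1/d}\le T^\delta$ and $T^d\le N^{2/\delta}$. Case 1 of Theorem 5.4 tolerates an error $\varepsilon_0=N^{-O(1/\delta)}$.

Suppose that the LLM has error $\varepsilon_0/2$. Sample $\lceil|\mathcal T|^{2d}T^2/\varepsilon_0^2\rceil=N^{O(1/\delta)}$ documents of $2d$ episodes. By Cauchy-Schwarz, their empirical law has expected total variation distance at most $\varepsilon_0/(2T)$ from the law they were drawn from. Except with probability $1/T$, it is therefore within $\varepsilon_0$ of $L_\mu$. Use it in place of $\hat L$. The failure event adds at most $H$ to the regret. ∎

### B.4 Proof of Theorem 5.6

Use the environments of §A.3 with $n=100T^2$ and $\lambda=\frac18\sqrt{\log N/W}$. Let $\bar p$ be uniform on the $4n$ feasible trajectories. Note that
$$(1+4\lambda^2)^W\le N^{1/16}. \tag{7}$$

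Draw $\sigma_1,\dots,\sigma_N$ independently and uniformly. Let $\mu$ be their empirical distribution, and let $\sigma_1$ be the true environment. The $T$ contexts are distinct with probability at least $0.99$.

If the LLM is independent of $\sigma_1$, the Planner errs at a new context with probability $\frac12$. It then errs in each episode with probability at least $0.49$. In each of the two cases, it suffices to show that the error probability remains at least $\frac14$, since this gives regret at least $\lambda T/2$. Below, $o(1)$ refers to $N\to\infty$.

**Case 1.** Let $\ell_s(\sigma)>0$ be the likelihood of the completed episodes in a feasible prompt $s$. The posterior weight of the true index is
$$w(s,\sigma_1)=\frac{\ell_s(\sigma_1)}{\ell_s(\sigma_1)+\sum_{i\ge2}\ell_s(\sigma_i)} .$$

Consider a comparison run that uses the perfect LLM of $\sigma_2,\dots,\sigma_N$. The real LLM answers from $\sigma_1$ with probability $w(s,\sigma_1)$, and otherwise answers as this comparison LLM does. We can therefore couple the runs so that they first differ at a given call with probability at most the expected weight of that call in the comparison run.

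Put $\eta=N^{-2/3}$. For each $s$, choose $\theta_s$ such that a uniform $\sigma$ satisfies
$$\Pr(\ell_s(\sigma)>\theta_s)\le\eta\le\Pr(\ell_s(\sigma)\ge\theta_s).$$
There are at most $(4n+1)^W=\exp(O(N^{1/4}\log N))$ functions $\ell_s$. For each one, Chernoff's inequality shows that at least $N^{1/3}/4$ indices $i\ge2$ have $\ell_s(\sigma_i)\ge\theta_s$, except with probability $\exp(-N^{1/3}/16)$. With probability $1-o(1)$, this holds for all $s$ at once.

On that event, $w(s,\sigma)\le4N^{-1/3}$ whenever $\ell_s(\sigma)\le\theta_s$. Consequently,
$$\mathbb E_{\sigma\sim{\rm Unif}}\,w(s,\sigma)^2\le17N^{-2/3}\qquad\text{for every }s. \tag{8}$$

Condition on $\sigma_2,\dots,\sigma_N$, on all pairs $(x_t,y_t)$, and on the internal randomness of the comparison run. This fixes all its prompts. Suppose that (8) holds and that the contexts are distinct. The bits of $\sigma_1$ are then conditionally independent, and each has mean in $[\frac12-\lambda,\frac12+\lambda]$.

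A weight $w(s,\sigma_1)$ depends on at most $W$ of these bits. Their density relative to the uniform law has second moment at most $(1+4\lambda^2)^W$. By Cauchy-Schwarz, (7) and (8), each call has expected weight at most $\sqrt{17}\,N^{1/32-1/3}$.

Summed over $N^{1/4}$ calls, this is $o(1)$. The runs therefore differ with probability at most $0.01+o(1)$. The comparison LLM is independent of $\sigma_1$, so the real error probability is at least $0.48-o(1)\ge\frac14$.

**Case 2.** Give the Planner the perfect LLM of the uniform prior on all of $\{0,1\}^n$. This LLM is independent of $\sigma_1$, and its document law is $\hat L=\mathbb E\,L_\mu$. Cauchy-Schwarz and independence of the $\sigma_i$ give
$$\mathbb E\|L_\mu-\hat L\|_1\le\Big(\sum_b\frac{\mathrm{Var}\,L_\mu(b)}{\bar p^{\otimes W}(b)}\Big)^{1/2}\le\Big(\frac{(1+4\lambda^2)^W}{N}\Big)^{1/2}\le N^{-15/32},$$
where $b$ ranges over feasible documents. Appending the expert label at one uniformly chosen position changes this bound only by a factor $\sqrt2$, so this LLM is accurate on expert subgoals as well.

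By Markov's inequality, the LLM has error at most $N^{-1/3}$ with probability $1-o(1)$ over $\mu$. Conditioned on this event, the Planner still errs in each episode with probability at least $0.49-o(1)\ge\frac14$. ∎

## C Technical Lemmas

**Lemma C.1 (Macaulay).** Let $h$ be the Hilbert function of a polynomial ring over a field modulo a homogeneous ideal. Suppose that $h(d)\le\binom{k+d}{d}$ for integers $d\ge1$ and $k\ge0$. Then $h(T)\le\binom{k+T}{T}$ for all $T\ge d$.

*Proof.* Macaulay's theorem (Bruns and Herzog, 1998, Theorem 4.2.10) states that $h(j+1)\le h(j)^{\langle j\rangle}$ for $j\ge1$. The Macaulay operator $a\mapsto a^{\langle j\rangle}$ is nondecreasing and sends $\binom{k+j}{j}$ to $\binom{k+j+1}{j+1}$. The claim follows by induction. ∎

**Lemma C.2 (Alon et al., 1986).** Let $n=2^r-1$ and $d\ge1$. There is a subspace of $\mathbb F_2^n$ of size at most $2(n+1)^d$ whose uniform distribution is uniform on every set of at most $2d+1$ coordinates.

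**Lemma C.3 (Gaussian Sketch).** Let $\Gamma$ be a matrix with $m$ rows and independent, circularly symmetric complex Gaussian entries of variance $1/m$. Let $y$ be independent of $\Gamma$ and uniform on the unit sphere of $\mathbb C^m$.

(i) Every tensor $A$ of order $l\le2m$ satisfies $\mathbb E\|\Gamma^{\otimes l}A\|^2\le3^l\|A\|^2$.

(ii) If $\Pi$ is the projection onto a subspace $V'$ of $\mathrm{Sym}^D(\mathbb C^m)$, then $\mathbb E\|\Pi y^{\otimes D}\|^2=\dim V'\big/\binom{m+D-1}{D}$.

(iii) There are absolute constants $\kappa\in(0,1)$ and $m_0\ge1$ with the following property. If $m\ge m_0$ and $x_1,\dots,x_{2^m}$ are $\frac12$-separated points of the real unit ball, then $\max_i|y^*\Gamma x_i|\ge\kappa$ with probability at least $0.9$.

*Proof.* (i) Wick's formula gives
$$\mathbb E(\Gamma^*\Gamma)^{\otimes l}=m^{-l}\sum_{\pi\in S_l}m^{\mathrm{cyc}(\pi)}U_\pi .$$
Here $U_\pi$ is the unitary that permutes the tensor factors, and $\mathrm{cyc}(\pi)$ is the number of cycles of $\pi$. Since $\sum_\pi m^{\mathrm{cyc}(\pi)}=m(m+1)\cdots(m+l-1)$, the operator norm is at most $\prod_{t<l}(1+t/m)\le3^l$.

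(ii) The operator $\mathbb E[y^{\otimes D}(y^{\otimes D})^*]$ has trace one and commutes with the action of the unitary group. That action is irreducible on $\mathrm{Sym}^D(\mathbb C^m)$. By Schur's lemma, the operator is the identity on this space divided by its dimension, $\binom{m+D-1}{D}$.

(iii) Given $y$, we have $\mathrm{Re}(y^*\Gamma x)=\langle g,x\rangle/\sqrt{2m}$ for a standard real Gaussian vector $g$. Sudakov's inequality gives $\mathbb E\max_i\langle g,x_i\rangle\ge c_1\sqrt m$ for an absolute constant $c_1\in(0,1)$. The maximum is a $1$-Lipschitz function of $g$, so its variance is at most one. By Chebyshev's inequality, it is at least $c_1\sqrt m-4$ with probability at least $15/16$. Take $m_0=64/c_1^2$ and $\kappa=c_1/3$. ∎
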